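# How many markets does a trader use? Emergence of favourites under Experience Weighted Attraction learning with many identical markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicole and Sollich found that identical traders who choose between two double auction markets by Experience Weighted Attraction (EWA) learning can split into a loyal group and a group that randomizes. We ask how many markets a trader uses when many are on offer. We consider $M$ identical markets and steady states that treat them symmetrically, all of which are Nash equilibria. We take the long memory limit first. We then let $M\to\infty$ at fixed $\alpha M$, where $\alpha$ is the relative rate at which unvisited markets are forgotten. In this limit we determine the strategy distribution exactly. If the intensity of choice times the mean payoff exceeds 4, there is a window $\kappa_1<\alpha M<\kappa_2$ in which each trader has a private set of favourite markets. She visits each favourite with probability $\alpha/\kappa_1$ and each other market with probability $\alpha/\kappa_2$. In all other cases she randomizes uniformly. Within the window, the number of favourites *falls* linearly as markets are added. The thresholds, and the exponential lifetime of a set of favourites, follow from a one-dimensional equal action condition. The proofs treat the original discrete learning rule. Evaluating the same condition in the Fokker–Planck approximation gives a wrong threshold at large intensity of choice.

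## 1 Introduction

Agents who learn from their own experience can acquire lasting differences even if they start out identical. A well studied example is loyalty, of buyers to sellers [1] or of traders to double auction markets [2]. Nicole and Sollich [3] related this segregation to game theory. In their market choice game the Nash conditions fix only the mean strategy of each class of traders, and EWA learning [4] selects a distribution with that mean. The selection depends on a parameter $\alpha$, which controls how fast a trader forgets a market that she does not visit. For two markets they found a corridor of small values of $\alpha$ with *heterogeneous mixed* steady states, in which some traders are loyal to one market while the others use both.

With two markets, one and both are the only possibilities. With many markets a trader could keep any number in regular use, and nothing in the learning rule prescribes that number. This leads to the two questions of this paper. How many markets does a trader keep? And how does the answer change when more become available?

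The closest earlier work does not address this regime. The subsequent studies of two markets [5] and of three or more [6] take $\alpha=1$, for which a stable state of a trader has at most one preferred market (see Sec. 4.1). Self-trapping through habit also concerns a single option [7]. Xu and Yun [8] obtain exact long memory steady states, but for a reward matching rule in which all memories fade at the same rate. Preferences that weaken as options multiply are known from experiments [9], and have been seen in simulations of a different learning rule [10]. In [3, 6], the competition between locally stable states is decided by minimizing numerically the action of a Fokker–Planck approximation, because there is no detailed balance to rely on.

We answer both questions for symmetric steady states of $M$ identical markets, taking first long memory and then large $M$ at fixed $\alpha M$. For sufficiently strong choice, traders pass through three phases as $M$ grows. At first they use all markets equally. Beyond a threshold each keeps a private set of favourites, which shrinks as further markets are added. Beyond a second threshold they again choose uniformly.

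Our method draws on several known ideas. Coexistence is decided by equality of forward and backward actions, as in [3] and in Freidlin–Wentzell theory generally [11]. For a single bistable variable this is a nonequilibrium Maxwell construction [12]. Phase separation among many coupled bistable units is familiar when the units have a free energy [13]. We have no free energy, but the deterministic learning dynamics has an infinite family of Lyapunov functions, of the kind used by Novick-Cohen and Pego [14] and Plotnikov [15] for viscous diffusion. The main step is to choose a member of this family whose Maxwell level coincides with the equal action level. We then balance probability fluxes across its level sets.

Sec. 2 describes the model and Sec. 3 its symmetric equilibria. Sec. 4 states and interprets the results. Sec. 5 contains the large deviation analysis that proves them, and Sec. 6 lists what remains open. Two general estimates and the asymptotics for large intensity of choice are proved in the appendices.

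## 2 Model: choosing among many double auction markets

### Markets and scores

We use the model of [2, 3], with $M$ identical markets. In each round every trader sends one order to one market. She buys with a probability fixed by her class and sells otherwise, at a Gaussian random order price. Each market sets its trading price to the same weighted mean of its average bid and average ask, and matches the valid orders at random. An executed order scores the absolute difference between its price and the trading price. Any other order scores zero.

We assume an infinite population containing both buyers and sellers. The law of a trader's score $S$ then depends only on her class and on the ratio of buyers to sellers at the chosen market. The only properties of this law that we use are

$$S\ge0,\qquad 0<\mathbb P(S=0)<1,\qquad \mathbb E e^{pS}<\infty\quad\text{for all }p. \tag{1}$$

We write $P=\mathbb ES$ for the mean payoff.

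### Dynamics of traders

A trader holds attractions $A=(A_1,\dots,A_M)\in[0,\infty)^M$. She chooses market $m$ with probability $\sigma_m(A)=e^{\beta A_m}/\sum_je^{\beta A_j}$ and then updates

$$A_m(n+1)=\begin{cases}(1-r)A_m(n)+rS(n)&\text{if she chose }m,\\ (1-\alpha r)A_m(n)&\text{otherwise.}\end{cases} \tag{2}$$

Here $\beta>0$ is the intensity of choice, $r\in(0,1)$ is the inverse memory length, and $\alpha\in(0,1]$ is the parameter that [3] calls the fictitious play coefficient.

## 3 Nash equilibria and symmetric steady states

Suppose that each class spreads evenly over the markets on average. All markets then have the same ratio of buyers to sellers, namely that of the whole population. A trader faces the same score law everywhere, and this law does not depend on $M$. Every strategy is therefore a best response, so *any* distribution of strategies with uniform mean in each class is a Nash equilibrium. The equilibrium conditions say nothing about how many markets an individual uses.

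**Definition 1.** A *symmetric steady state* assigns to each class a distribution of attractions that is invariant under permutations of the markets and stationary for (2), with independent scores drawn from the common law for that class.

Such a state is self-consistent, and it is an exact Nash equilibrium for all $\alpha,\beta,r$. To see that one exists, note that

$$\sum_mA_m(n+1)\le(1-\alpha r)\sum_mA_m(n)+rS(n). \tag{3}$$

The chain is thus tight, and it is Feller, so it has a stationary distribution. Averaging this over permutations gives a symmetric one.

It remains to find the stationary distributions of a single trader with a fixed score law. The results below apply to each class separately.

## 4 EWA learning with many markets

### 4.1 Fixed points of the single agent dynamics

We put $\alpha=\kappa/M$ with $\kappa>0$ fixed. The markets compete for a trader's attention through the quantity

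$$D(A)=\alpha\sum_me^{\beta A_m}.$$

In the rescaled time $t=rn$, the drift of (2) is

$$\mu_m=\sigma_m(P-A_m)-\alpha(1-\sigma_m)A_m=\frac{\alpha A_m}{D}\,\big[h_\alpha(A_m)-D\big], \tag{4}$$

where

$$h(a)=e^{\beta a}\,\frac{P-a}{a},\qquad h_\alpha(a)=h(a)+\alpha e^{\beta a}.$$

At a fixed point, all attractions solve the same equation $h_\alpha(a)=D$.

The derivative $h'(a)$ has the sign of $\beta a(P-a)-P$. For $\beta P\le4$, therefore, $h$ is strictly decreasing. For $\beta P>4$ it has a local minimum at $s_-$ and a local maximum at $s_+$, where

$$s_\pm=\frac P2\left(1\pm\sqrt{1-\frac4{\beta P}}\right).$$

Put $d_\pm=h(s_\pm)$. For $d\in[d_-,d_+]$, the equation $h(a)=d$ has roots

$$a_-(d)\le s_-\le a_0(d)\le s_+\le a_+(d)<P.$$

At a given level of competition, a market can thus be neglected and undervalued, at $a_-$, or visited often and valued highly, at $a_+$.

The upper branch requires slow forgetting. For $\alpha=1$ the function $h_1(a)=Pe^{\beta a}/a$ increases for all $a>1/\beta$. If two attractions of a fixed point lie in that range, they are equal and their difference is linearly unstable by (4). A stable fixed point then has at most one preferred market.

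### 4.2 The equal action condition

Let $\beta P>4$. For $0<a\le P$ define

$$\Lambda(a,p)=e^{\beta a}\,\frac{\mathbb Ee^{p(S-a)}-1}{ap},\qquad \Lambda(a,0)=h(a).$$

This function is smooth, and $\partial_p\Lambda>0$ by strict convexity of $\mathbb Ee^{p(S-a)}$. It tends to $\pm\infty$ as $p\to\pm\infty$, because $S-a$ takes both signs. Hence the equation

$$\Lambda(a,p_d(a))=d \tag{5}$$

defines a smooth function $p_d(a)$, which increases strictly with $d$ and has the sign of $d-h(a)$. The actions for taking up and for dropping one market will turn out to be

$$B_\uparrow(d)=\int_{a_-(d)}^{a_0(d)}p_d(a)\,\mathrm da,\qquad B_\downarrow(d)=-\int_{a_0(d)}^{a_+(d)}p_d(a)\,\mathrm da .$$

Both are continuous on $[d_-,d_+]$. The first increases strictly from zero and the second decreases strictly to zero. They therefore agree at exactly one level $d^*$, characterized by

$$\int_{a_-(d^*)}^{a_+(d^*)}p_{d^*}(a)\,\mathrm da=0. \tag{6}$$

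We write $B^*$ for their common value there, and $a_-^*,a_0^*,a_+^*$ for the three roots. The two thresholds are

$$\kappa_1=\frac{P-a_+^*}{a_+^*}=d^*e^{-\beta a_+^*},\qquad \kappa_2=\frac{P-a_-^*}{a_-^*}=d^*e^{-\beta a_-^*}. \tag{7}$$

They satisfy $\kappa_1<\kappa_2$ and depend only on $\beta$ and the score law.

### 4.3 Homogeneous and heterogeneous steady states

We say that the parameters lie *in the window* if $\beta P>4$ and $\kappa_1<\kappa<\kappa_2$. In that case, define $w\in(0,1)$ by the lever rule

$$\frac w{\kappa_1}+\frac{1-w}{\kappa_2}=\frac1\kappa. \tag{8}$$

Let $\mathcal A_M$ be the set of vectors with $\lfloor wM\rfloor$ entries equal to $a_+^*$ and the rest equal to $a_-^*$. Outside the window, let $\mathcal A_M$ consist of the single vector with all entries equal to $P/(1+\kappa)$. In both cases put

$$\operatorname{dist}(A)=\min_{A^\circ\in\mathcal A_M}\frac1M\sum_m\big|e^{\beta A_m}-e^{\beta A^\circ_m}\big|.$$

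This also bounds the total variation distance between the strategies $\sigma(A)$ and $\sigma(A^\circ)$, for the minimizing $A^\circ$.

**Theorem 1.** *Fix $\beta>0$, $\kappa>0$ and a score law satisfying (1). Let $\pi_{r,M}$ be any stationary distribution of (2) with $\alpha=\kappa/M$. Then for every $\eta>0$,*

$$\lim_{M\to\infty}\ \limsup_{r\to0}\ r\log\pi_{r,M}\big(\operatorname{dist}(A)>\eta\big)=-\infty .$$

In the window, we call $F(A)=\{m:A_m>a_0^*\}$ the trader's set of *favourites*. The next result shows that this set is persistent.

**Theorem 2.** *In the setting of Theorem 1, let the parameters lie in the window. Start the chain from $\pi_{r,M}$, and let $\tau$ be the first round in which $F$ changes. For every $\eta>0$ and all sufficiently large $M$,*

$$\mathbb P\big(|r\log\tau-B^*|>\eta\big)\to0\qquad\text{as }r\to0 .$$

#### Game theoretical interpretation

Outside the window, learning selects the homogeneous mixed equilibrium, in which everyone randomizes uniformly. Inside it, (7) and (8) show that a trader visits each favourite with probability $\alpha/\kappa_1$ and each other market with probability $\alpha/\kappa_2$, up to a vanishing error in total variation. The number of favourites is

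$$|F|=\frac{\kappa_1}{\kappa_2-\kappa_1}\left(\frac{\kappa_2}{\alpha}-M\right)+o(M). \tag{9}$$

At a given small $\alpha$, adding markets therefore leaves the two visiting probabilities unchanged. The attention that the new markets receive is paid for by abandoning favourites. Their number falls from $\kappa_1/\alpha$ at one end of the window to $o(M)$ at the other.

In a symmetric steady state, the set $F$ is uniformly distributed given its size. Two independent traders of the same class thus share about $w^2M$ favourites. The total variation distance between their strategies tends to

$$w(1-w)\,\kappa\left(\frac1{\kappa_1}-\frac1{\kappa_2}\right)>0 .$$

The selected equilibrium is therefore heterogeneous mixed in a stronger sense than for two markets: almost all traders mix, and almost all pairs of traders mix differently.

Since $a_-^*<s_-<s_+<a_+^*$, the window strictly contains the range $(1+\kappa)^2\le\beta P\kappa$, whatever the score law. For $\beta P=4.5$, for example, it contains $[1/2,2]$. In the rest of the window the uniform fixed point is linearly stable for large $M$, but its weight is exponentially small in $1/r$. A fixed point analysis alone would miss these parts of the window, and would not determine $w$.

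### 4.4 Large intensity of choice

The Fokker–Planck approximation of [3] amounts to replacing $\mathbb Ee^{p(S-a)}$ in (5) by its Taylor polynomial of second order. It is known that such truncations can distort activation barriers [16]. Here the effect on the phase diagram is large.

**Proposition 3.** *Fix a score law satisfying (1) and let $\beta\to\infty$. Then $\kappa_1=e^{-\beta P+o(\beta)}$, while $\kappa_2$ grows faster than every power of $\beta$. If (5)–(7) are instead evaluated with the second order truncation, they give $\kappa_2=O(\beta^2)$.*

The proof is in Appendix B. The lower threshold has the exponential dependence on $\beta$ that was seen for two markets in [3]. There, the two ends of the heterogeneous mixed corridor appear to share this dependence. Here their ratio $\kappa_2/\kappa_1$ grows exponentially.

## 5 Large deviation methods

We assume $\beta P>4$ and return to the other case at the end of Sec. 5.3. The constants $c,C>0$ do not depend on $M$ or $r$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$, uniformly in the points involved.

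### 5.1 A family of Lyapunov functions

At a fixed point, $A_m=P/[1+\alpha(1-\sigma_m)/\sigma_m]$. All fixed points therefore lie in $[a_{\min},P]^M$, where $a_{\min}=P/(1+\kappa e^{\beta P})$. We decrease $a_{\min}$ if necessary so that $a_{\min}\le a_-(d_+)$.

For a continuous, strictly increasing function $g$ with finitely many linear pieces, define on $(0,\infty)^M$

$$L_g(A)=\frac1\alpha\int_0^{D(A)}g(v)\,\mathrm dv-\sum_m\int_P^{A_m}g(h_\alpha(a))\,\beta e^{\beta a}\,\mathrm da .$$

For $g=\mathrm{id}$ this is a Lyapunov function of Cohen–Grossberg type [17]. The freedom to insert $g$ is the idea we borrow from [14, 15]. The derivative

$$\partial_mL_g=\beta e^{\beta A_m}\big[g(D)-g(h_\alpha(A_m))\big] \tag{10}$$

has the opposite sign to $\mu_m$. Thus $L_g$ decreases strictly along the flow, except at fixed points, where its gradient vanishes. The fixed points form a compact real analytic set, and such a set is a finite union of connected analytic manifolds [18, Sec. 2]. Hence *each $L_g$ takes only finitely many values on the fixed points*.

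For any level $d$ we can rearrange $L_g$ as

$$L_g(A)=\text{const}+\frac1\alpha\Gamma_d(D(A))+\sum_m\omega^\alpha_d(A_m), \tag{11}$$

where the constant does not depend on $A$ and

$$\Gamma_d(D)=\int_d^D[g(v)-g(d)]\,\mathrm dv,\qquad \omega_d^\alpha(a)=\int_P^a\big[g(d)-g(h_\alpha(v))\big]\beta e^{\beta v}\,\mathrm dv .$$

The function $\Gamma_d(D)$ lies between two positive multiples of $(D-d)^2$. As $M\to\infty$, $\omega_d^\alpha$ converges locally uniformly to the function $\omega_d$ defined with $h$ in place of $h_\alpha$.

For $d\in(d_-,d_+)$, the local minima of $\omega_d$ are $a_\pm(d)$. Let $g_d(v)=v-d$ for $v\le d$, and $g_d(v)=\varrho(d)(v-d)$ for $v\ge d$, with

$$\varrho(d)=\frac{\int_{a_-(d)}^{a_0(d)}(d-h(a))e^{\beta a}\,\mathrm da}{\int_{a_0(d)}^{a_+(d)}(h(a)-d)e^{\beta a}\,\mathrm da}.$$

With $g=g_d$, the two minima of $\omega_d$ have equal depth. Unless stated otherwise, we take $g=g_{d^*}$ and write $L=L_g$.

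Let $J_-=[a_{\min},s_-]$ and $J_+=[s_+,P]$. Let $\mathcal E$ be the compact set of fixed points with all entries in $J_-\cup J_+$. It contains every local minimum of $L_{\rm id}$, because the second derivative of $L_{\rm id}$ with respect to $e^{\beta A_m}$ has the sign of $-h'(A_m)$. For $y\in\mathcal E$, let $k(y)$ be the number of entries in $J_+$. Define also

$$L_{\min}=\min_{\mathcal E}L,\qquad \Delta(d)=\min_{J_+}\omega_d-\min_{J_-}\omega_d .$$

Raising $d$ adds a strictly increasing function of $a$ to $\omega_d$. So $\Delta$ is strictly increasing. It is continuous, and $\Delta(d^*)=0$ by the choice of $g$. On $[d_-,d_+]$ it therefore has the same sign as $B_\uparrow-B_\downarrow$.

**Lemma 1.** *For $y,z\in\mathcal E$,*

$$L(z)-L(y)\ge\big(k(z)-k(y)\big)\big(\Delta(D(y))+o(1)\big)-o(1).$$

*Proof.* Use (11) with $d=D(y)$, so that $h_\alpha(y_m)=d$ for all $m$. On each of $J_\pm$ we have $-h'(a)\ge c|a-s_\pm|$, and hence $h(a)-h(a')\ge c(a'-a)^2$ for $a<a'$.

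On the interval $J_\pm$ containing $y_m$, it follows that $(\omega_d^\alpha)'(a)$ has the sign of $a-y_m$ unless $|a-y_m|\le C\alpha$. In that exceptional range the derivative is $O(\alpha)$. So $\omega_d^\alpha(y_m)$ exceeds the minimum over this interval by $O(\alpha^2)$, and these errors add up to $O(\alpha)$.

For $z$, bound each $\omega_d^\alpha(z_m)$ below by the minimum over its interval, and use $\Gamma_d\ge0$. Subtracting gives the claim. ∎

Fix $\varepsilon>0$. We call $y\in\mathcal E$ *excited* if $L(y)\ge L_{\min}+2\varepsilon M$.

**Lemma 2.** *The following hold for large $M$.*

*(a) An excited point $y$ is either* overfull, *meaning that $\Delta(D(y))\ge3\varepsilon/2$ and $k(y)>0$, or* underfull, *meaning that $\Delta(D(y))\le-3\varepsilon/2$ and $k(y)<M$.*

*(b) Every interval of length $\varepsilon/2$ above $L_{\min}+2\varepsilon M$ contains a level at distance at least $\lambda=\varepsilon/14$ from $L(\mathcal E)$.*

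*Proof.* For (a), apply Lemma 1 with $L(z)=L_{\min}$, and use $|k(z)-k(y)|\le M$.

For (b), consider two overfull points. By Lemma 1, their values of $L$ differ by $o(1)$ if they have the same $k$, and by at least $\varepsilon$ otherwise. The same holds for underfull points. The values of $L(\mathcal E)$ in the given interval thus form at most two clusters of diameter $o(1)$. These leave a free subinterval of length $\varepsilon/7$, and we take its midpoint. ∎

### 5.2 Costs of transitions

Write one step of (2) as $A\mapsto A+r\xi$, and put

$$\mathcal H(A,\mathbf p)=\log\mathbb E_Ae^{\mathbf p\cdot\xi}.$$

This function is smooth and does not depend on $r$.

We say that an event *costs at least $u$* from a set of initial states if

$$\limsup_{r\to0}\ r\log\sup_A\mathbb P_A(\text{the event occurs within }T_r\text{ rounds})\le-u$$

whenever $r\log T_r\to0$. The supremum is over the given initial states.

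A *controlled path* solves $\dot\varphi=\nabla_{\mathbf p}\mathcal H(\varphi,\mathbf p(t))$ on a finite time interval, with $\mathbf p$ piecewise continuous. Its *action* is $\int(\mathbf p\cdot\dot\varphi-\mathcal H)\,\mathrm dt$, and we say that it *steers* its initial point to its endpoint. The flow (4) corresponds to $\mathbf p=0$ and has zero action.

The following two estimates are of standard Freidlin–Wentzell type. They hold at fixed $M$ and are proved in Appendix A.

**Lemma 3.** *(a) Let $U$ be $C^1$ near a compact set $\Omega$. Suppose that $\mathcal H(A,\nabla U(A))<0$ on $\Omega$, except on finitely many level sets of $U$. Then raising $U$ by $u$ above its initial value, without leaving $\Omega$, costs at least $u$. A step from $\Omega$ longer than any fixed positive length has infinite cost.*

*(b) Suppose that each point of a compact set can be steered into an open set $O$ with action less than $u$. Then there is a $t$ such that, for small $r$, the chain enters $O$ within $t/r$ rounds with probability at least $e^{-u/r}$, from every point of the set.*

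We often use these with $\mathbf p=p\,\mathbf e_m$, where $\mathbf e_m$ is the $m$-th unit vector. Writing $a=A_m$, we have

$$\frac D\alpha\big(e^{\mathcal H(A,p\,\mathbf e_m)}-1\big)=e^{\beta a}\big(\mathbb Ee^{p(S-a)}-1\big)+(D-\alpha e^{\beta a})\,\frac{e^{-\alpha pa}-1}{\alpha}. \tag{12}$$

For bounded $a$, $p$ and $D$, the right-hand side equals

$$ap\,\big[\Lambda(a,p)-D+O(\alpha)\big]. \tag{13}$$

#### Expensive transitions

**Lemma 4.** *Fix $K>0$ and let $M$ be large.*

*(a) There is a box $Q=[\underline a,\bar a]^M$, with positive endpoints independent of $M$, such that leaving $Q$ costs at least $K$ from $[a_{\min}/2,2P]^M$.*

*(b) There is a $\zeta>0$, independent of $M$, such that raising $L_g$ by $u$ within $Q$ costs at least $\zeta u$. It depends on $g$ only through an upper bound on its slopes.*

*(c) Given $\delta>0$ and a compact set $I\subset(d_-,d_+)$, there is a $\gamma>0$, independent of $M$, such that the following hold for $d\in I$ and paths within $Q$.*

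- *Moving an attraction from below $a_-(d)+\gamma$ to above $a_0(d)-\gamma$, while $D\ge d-\gamma$, costs at least $B_\uparrow(d)-\delta$.*
- *Moving one from above $a_+(d)-\gamma$ to below $a_0(d)+\gamma$, while $D\le d+\gamma$, costs at least $B_\downarrow(d)-\delta$.*

*Proof.* Each part applies Lemma 3(a). In (a) and (c) we take $U(A)=\int^{A_m}p(a)\,\mathrm da$ for a continuous function $p$, and use a union bound over $m$.

(a) Let $a_1=\max(2P,\log\mathbb Ee^S)$. For $a>a_1$ and $0<p\le1$, expression (12) is negative by Jensen's inequality. Take $p(a)=\min((a-a_1)_+,1)$ and $\bar a=a_1+K+2$. Reaching $\bar a-1$ then costs at least $K$.

On the box, $D\le\bar D=\kappa e^{\beta\bar a}$. For $p=-c/a$ with $c\le1$, the last term of (12) is at most $2c\bar D$. The first term tends to $e^c\,\mathbb P(S=0)-1$ as $a\to0$. We can therefore choose $c$, and then $a_2\le a_{\min}/2$, so that (12) is negative for $a\le a_2$. By convexity it stays negative for $-c/a\le p<0$.

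Now take $p(a)=-c(1/a-1/a_2)_+$. Then $U$ diverges as $a\to0$, so reaching $2\underline a$ costs at least $K$ if $\underline a$ is small. Since long steps have infinite cost, (a) follows.

(b) Let $\mathbf p=\zeta\nabla L_g$ with $\zeta\le1$. By (4) and (10), on $Q$ we have

$$|p_m|\le C\zeta\,|h_\alpha(A_m)-D|\le C,\qquad \mathbf p\cdot\mu\le-\frac{c\,|\mathbf p|^2}{\zeta M}.$$

When market $j$ is chosen,

$$\mathbf p\cdot\xi=p_j\big(S-(1-\alpha)A_j\big)-\alpha\,\mathbf p\cdot A .$$

This is bounded in absolute value by $C(1+S)$. Moreover $\sigma_j\le C/M$ and $(\alpha\,\mathbf p\cdot A)^2\le C|\mathbf p|^2/M$. Using $e^x\le1+x+x^2e^{|x|}$ and (1), we obtain

$$e^{\mathcal H(A,\mathbf p)}\le1-\left(\frac c\zeta-C\right)\frac{|\mathbf p|^2}M .$$

For small $\zeta$ this is less than 1 except at fixed points, which lie on finitely many level sets of $L_g$.

(c) For the upward move, put $d'=d-2\gamma$. Take $p=p_{d'}$ on $[a_-(d'),a_0(d')]$ and $p=0$ elsewhere. Where $p>0$, the bracket in (13) is at most $-\gamma+O(\alpha)<0$. Where $p=0$, the function $U$ takes one of two values. The increase of $U$ along the move is at least $B_\uparrow(d)-\delta$ for small $\gamma$, uniformly on $I$.

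For the downward move, use $d'=d+2\gamma$ and the interval $[a_0(d'),a_+(d')]$. There $p\le0$ and the bracket is positive. ∎

#### Cheap transitions

Put $B(d)=\min(B_\uparrow(d),B_\downarrow(d))$ on $[d_-,d_+]$, and $B(d)=0$ elsewhere. This function is continuous, with maximum $B^*$.

**Lemma 5.** *Let $\delta>0$.*

*(a) For each $M$ there is a $\rho>0$ such that any two points within distance $\rho$ of the same fixed point can be joined with action less than $\delta$.*

*(b) Every point $A$ can be steered to some $z\in\mathcal E$ with action less than $\delta$. If $A$ has positive entries, we can also require $L(z)\le L(A)+\delta$. In particular, $L_{\min}$ is the global minimum of $L$.*

*(c) Let $M$ be large and $y\in\mathcal E$. Suppose that $D(y)\ge d^*$ and $y_m\in J_+$, or that $D(y)\le d^*$ and $y_m\in J_-$. Then $y$ can be steered, with action less than $B(D(y))+\delta$, to a point $A$ such that $A_m$ and $y_m$ lie strictly on opposite sides of $a_0^*$, and*

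$$L(A)\le L(y)-|\Delta(D(y))|+\delta .$$

*Proof.* (a) The covariance matrix of $\xi$ is positive definite, since $\operatorname{Var}(\mathbf p\cdot\xi)\ge\operatorname{Var}(S)\sum_m\sigma_mp_m^2$. By the implicit function theorem, the straight segment between the two points, traversed in unit time, is a controlled path. Its control tends to zero with $\rho$, uniformly over the compact set of fixed points.

(b) By (4), every orbit of the flow is bounded and eventually stays away from the boundary of the orthant. Since $L$ is a strict Lyapunov function, the orbit accumulates at a fixed point. Follow the flow until it is close to this point, and then use (a) to reach it.

If the point is not a local minimum of $L_{\rm id}$, use (a) to move to a nearby point with smaller $L_{\rm id}$, and repeat. The number of repetitions is bounded by the number of values of $L_{\rm id}$ on fixed points, so the procedure ends in $\mathcal E$. Only the short moves contribute action or increase $L$, and they can be made arbitrarily short.

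(c) Consider the first case, in which $D(y)=h(y_m)+O(\alpha)\le d_++O(\alpha)$. By compactness, it suffices to treat a sequence $M\to\infty$ along which $D(y)\to d\in[d^*,d_+]$. Then $y_m\to a_+(d)$.

The function $H(a,p)=ap[\Lambda(a,p)-d]$ is strictly convex in $p$, with zeros $0$ and $p_d(a)$. Put $p(a)=\min(p_d(a),0)-\gamma$ with $\gamma>0$ small. At this value $H>0$ and $\partial_pH<0$. The solution of $\mathrm da/\mathrm du=\partial_pH(a,p(a))$ therefore runs from $a_+(d)$ to $a_-(d)$ in finite time, and

$$\int\left(p\,\frac{\mathrm da}{\mathrm du}-H\right)\mathrm du\le\int_{a_-(d)}^{a_+(d)}|p(a)|\,\mathrm da\le B_\downarrow(d)+\gamma P .$$

Apply the control $p(A_m)\mathbf e_m$ to the full system, with the time change $\mathrm du=\alpha\,\mathrm dt/D$. This control changes the probability of choosing a market $j\ne m$ by a factor $1+O(\alpha)$. Together with (12), this gives

$$\frac{\mathrm dA_m}{\mathrm du}=\partial_pH-A_m(D-d)+O(\alpha),\qquad \frac{\mathrm dA_j}{\mathrm du}=A_j\big[h_\alpha(A_j)-D\big]+O(\alpha).$$

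We also have $h_\alpha(y_j)=D(y)$ and

$$|D-D(y)|\le C\max_{j\ne m}|A_j-y_j|+C\alpha .$$

By Gronwall's inequality, $\max_{j\ne m}|A_j-y_j|$ and $|D-D(y)|$ remain $O(\alpha)$ for bounded $u$. Consequently the path of $A_m$ converges to the one-dimensional path, and by (12) so does the action.

Finally, use (11) at the level $D(y)$. The term containing $\Gamma$ changes by $O(\alpha)$. Each term with $j\ne m$ changes by $O(\alpha^2)$, because it starts at a critical point. The change in the $m$-th term tends to $\omega_d(a_-(d))-\omega_d(a_+(d))=-\Delta(d)$.

The second case is the same, with $p(a)=\max(p_d(a),0)+\gamma$. ∎

### 5.3 Flux balance: proof of Theorem 1

Fix $K\ge B^*+3$ and $\varepsilon>0$. Take $Q$, and the constant $\zeta$ for $L$, from Lemma 4. Choose $\delta\in(0,1)$ such that $3\delta\le\zeta\lambda/2$ and

$$|B_\uparrow(d)-B_\downarrow(d)|\ge3\delta\quad\text{whenever }d\in[d_-,d_+]\text{ and }|\Delta(d)|\ge\varepsilon. \tag{14}$$

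None of these choices depends on $M$.

Now take $M$ large, and then $\rho$ small depending on $M$. Cover $\mathcal E$ by finitely many open balls of radius $\rho$ with centres $y_i\in\mathcal E$. We require that $L$ varies by less than $\lambda/4$ on each ball. Let $N$ be their union, and partition it into cells $N_i$, with $N_i$ contained in the $i$-th ball. We write $\pi=\pi_{r,M}$ and work with the stationary chain, indexed by all integers.

**Step 1: the chain visits $N$ often.** Iterating (3) and applying Jensen's inequality gives

$$\mathbb E_\pi\exp\Big(\sum_mA_m/r\Big)\le\prod_{n\ge0}\mathbb Ee^{(1-\alpha r)^nS}\le(\mathbb Ee^S)^{1/(\alpha r)} .$$

Hence there is a compact set, depending on $M$ but not on $r$, whose complement has probability at most $e^{-2K/r}$.

Let $0<u<K/4$. By Lemmas 3(b) and 5(b), from this compact set the chain reaches $N$ within $t/r$ rounds with probability at least $e^{-u/r}$, for some $t$. By repeated trials, the probability of avoiding $N$ for $e^{2u/r}$ rounds is at most $e^{-K/r}$ when $r$ is small. Letting $u\to0$ slowly with $r$, we obtain $T_r$ with $r\log T_r\to0$ and

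$$\mathbb P_\pi(\text{no visit to }N\text{ in }T_r\text{ given consecutive rounds})\le e^{-K/r}. \tag{15}$$

**Step 2: from an excited point, going up costs more than going down.** Let $y$ be an excited centre, put $d=D(y)$, and let $\ell\ge L(y)+\lambda$. We claim that, from the ball around $y$,

$$\text{reaching }N\cap\{L>\ell\}\text{ costs at least }B(d)+2\delta. \tag{16}$$

By Lemma 4(a) we may restrict to paths within $Q$. Let $I=\{B\ge\delta\}$, which is a compact subset of $(d_-,d_+)$. If $d\notin I$, Lemma 4(b) gives a cost of at least $\zeta\lambda/2\ge3\delta$, and this suffices.

Now let $d\in I$. Suppose that $y$ is overfull, the underfull case being symmetric. Each entry of $y$ equals $a_\pm(d)+o(1)$. For $g=g_d$, both $a_\pm(d)$ are global minima of $\omega_d$. Thus (11) gives

$$L_{g_d}(A)-L_{g_d}(y)\ge cM\,(D(A)-d)^2-o(M)\qquad(A\in Q).$$

Apply Lemma 4(b) to $L_{g_d}$. For any fixed $\gamma'>0$ and large $M$, moving $D$ more than $\gamma'$ away from $d$ costs at least $K$, uniformly in $d\in I$. We may therefore assume that $|D-d|\le\gamma'$ throughout.

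The path ends in the ball around some $z\in\mathcal E$ with $L(z)\ge L(y)+\lambda/2$. For small $\gamma'$ we have $\Delta(D(z))\ge\varepsilon$. Lemma 1, with $y$ and $z$ exchanged, then forces $k(z)>k(y)$. So some attraction has moved from near $a_-(d)$ to above $a_0(d)$. By Lemma 4(c) and (14), this costs at least $B_\uparrow(d)-\delta\ge B(d)+2\delta$. This proves (16).

**Step 3: cells with large $L$ have small weight.** Given any sequence $r\to0$, pass to a subsequence along which all the limits

$$W_i=-\lim r\log\pi(N_i)\in[0,\infty]$$

exist. Put $V_i=W_i+B(D(y_i))\ge0$.

Suppose that $V_i\le K-2$ and $L(y_i)\ge L_{\min}+3\varepsilon M$. We claim that some cell $j$ satisfies

$$V_j\le V_i-\delta,\qquad L(y_j)\ge L(y_i)-\varepsilon-K/\zeta. \tag{17}$$

By Lemma 2(b), choose $\ell\in[L(y_i)-\varepsilon/2,L(y_i)]$ at distance at least $\lambda$ from $L(\mathcal E)$. This level divides $N$ into the open sets $N^>=N\cap\{L>\ell\}$ and $N^<=N\cap\{L<\ell\}$, each a union of cells.

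Let $\Phi$ be the stationary probability that the chain is in $N^>$ and that its next visit to $N$ is in $N^<$. Passages in the two directions alternate, so exchanging $N^>$ and $N^<$ gives the same probability.

We first bound $\Phi$ from below, using downward passages. By Lemma 2(a) and parts (a), (c) and (b) of Lemma 5, in that order, every point of the closure of $N_i$ can be steered into $N^<$ with action less than $B(D(y_i))+\delta$. A trajectory from $N_i$ to $N^<$ contains a downward passage. Lemma 3(b) and stationarity therefore give

$$\frac tr\,\Phi\ge\pi(N_i)\,e^{-(B(D(y_i))+\delta)/r}.$$

We next bound $\Phi$ from above, using upward passages. Let $q_j$ be the supremum, over initial states in $N_j$, of the probability of reaching $N^>$ within $T_r$ rounds. By (15),

$$\Phi\le e^{-K/r}+\sum_{j:\,L(y_j)<\ell}\pi(N_j)\,q_j .$$

Put $u_j=\liminf(-r\log q_j)$. Since $V_i+\delta<K$, comparing the two bounds shows that some $j$ in the sum satisfies

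$$W_j+u_j\le V_i+\delta .$$

In particular $u_j<K$. Lemma 4(a,b) then gives $\ell-L(y_j)\le K/\zeta+\lambda/4$, which implies the second inequality in (17). For large $M$ it follows that $y_j$ is excited. Step 2 now gives $u_j\ge B(D(y_j))+2\delta$, which implies the first.

Suppose finally that some cell has $V_i\le K-2$ and $L(y_i)\ge L_{\min}+4\varepsilon M$. Each application of (17) lowers $L$ by an amount bounded independently of $M$. For large $M$ we can therefore apply it $\lceil K/\delta\rceil$ times in succession. This produces a cell with $V_j<0$, which is impossible. We conclude that

$$\limsup_{r\to0}r\log\pi(N_i)\le-(K-2-B^*)\quad\text{whenever }L(y_i)\ge L_{\min}+4\varepsilon M. \tag{18}$$

**Step 4: from cells to all states.** Let

$$G=Q\cap\{L\le L_{\min}+5\varepsilon M\}.$$

Outside the event in (15), the chain has visited $N$ during the last $T_r$ rounds. Visits to the cells in (18) have the small probability stated there. From any other cell, leaving $G$ costs at least $K$ for large $M$, by Lemma 4(a,b). A union bound over the round and the cell of the visit gives

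$$\limsup_{r\to0}r\log\pi(G^c)\le-(K-2-B^*). \tag{19}$$

**Step 5: the shape of the states in $G$.** In the window, put $d^\circ=d^*$. Otherwise put $a^\circ=P/(1+\kappa)$ and $d^\circ=h(a^\circ)=\kappa e^{\beta a^\circ}$.

If $\kappa<\kappa_1$, then $a^\circ>a_+^*$ and $d^\circ<d^*$. If $\kappa>\kappa_2$, then $a^\circ<a_-^*$ and $d^\circ>d^*$. In both cases $a^\circ$ is the unique global minimum of $\omega_{d^\circ}$, since the sign of $\Delta$ shows that any other local minimum is higher. For $\kappa_1\le\kappa\le\kappa_2$, we have $d^\circ=d^*$ and the global minima are $a_\pm^*$.

In every case, a vector $A^\circ\in\mathcal A_M$ has all its entries at global minima, and $D(A^\circ)\to d^\circ$. In the window the latter follows from (7) and (8). Since $L_{\min}\le L(A^\circ)$, formula (11) shows that every $A\in G$ satisfies

$$c\,(D(A)-d^\circ)^2+\frac1M\sum_m\big[\omega_{d^\circ}(A_m)-\min\omega_{d^\circ}\big]\le5\varepsilon+o(1).$$

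The endpoints of $Q$ do not depend on $\varepsilon$. So for small $\varepsilon$ and large $M$, the value $D(A)$ is close to $d^\circ$, and all but a small fraction of the entries are close to global minima. If there are two minima, let $w'$ be the fraction of entries near $a_+^*$. Then

$$\kappa\big[w'e^{\beta a_+^*}+(1-w')e^{\beta a_-^*}\big]$$

is close to $d^*$. By (7), $w'$ is close to the solution $w$ of (8), which equals 1 at $\kappa=\kappa_1$ and 0 at $\kappa=\kappa_2$.

Thus $\operatorname{dist}\le\eta$ on $G$ if $\varepsilon$ is small and $M$ is large. Since $K$ was arbitrary, (19) proves Theorem 1 for $\beta P>4$.

**The case $\beta P\le4$.** Take $L=L_{\rm id}$, let $\mathcal E$ be the set of all fixed points, and put $B^*=0$. Lemmas 4(a,b) and 5(a,b) hold with the same proofs.

Let $y,z\in\mathcal E$ and $d=D(y)$. Since $h$ is decreasing, $\omega_d^\alpha(z_m)\ge\omega_d^\alpha(y_m)-O(\alpha)$. Hence $L(y)\le L_{\min}+O(1)$, and for large $M$ there are no excited points. Steps 1, 4 and 5 then apply, with $a^\circ$ the only minimum of $\omega_{d^\circ}$. ∎

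### 5.4 Lifetime of the favourites: proof of Theorem 2

Take $K>B^*+\eta+3$, with $Q$, $N$ and $T_r$ as above. Take $\gamma$ from Lemma 4(c), for $I=\{d^*\}$ and $\delta=\eta/2$. Let $\eta'$ be much smaller than $\gamma$, $w$ and $1-w$.

By Theorem 1, for large $M$ the event $\operatorname{dist}>\eta'$ has probability at most $e^{-K/r}$ in any given round, once $r$ is small. Whenever $\operatorname{dist}\le\eta'$, we have $|D-d^*|\le\kappa\eta'+o(1)<\gamma$. If in addition the chain is in $N$, then the fixed point equation shows that every entry is within $\gamma$ of $a_-^*$ or $a_+^*$. Both kinds of entry occur, since $0<w<1$.

*Lower bound.* Suppose that $F$ changes in a given round. Outside events whose probability has exponential rate at least $K$, the chain visited $N$ in the preceding $T_r$ rounds and has since stayed in $Q$ with $\operatorname{dist}\le\eta'$. After that visit, some attraction must have crossed $a_0^*$. By Lemma 4(c), this costs at least $B^*-\eta/2$. A union bound over $e^{(B^*-\eta)/r}$ rounds gives $\mathbb P(r\log\tau<B^*-\eta)\to0$.

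*Upper bound.* Consider the first $e^{(B^*+\eta)/r}$ rounds. With probability tending to one, $\operatorname{dist}\le\eta'$ throughout, and $N$ is visited at least once in every $T_r$ rounds.

At each such visit, Lemma 5(c) applies to some entry of the nearby centre. By Lemmas 5(a) and 3(b), the set $F$ then changes within $t/r$ rounds with conditional probability at least $e^{-(B^*+\eta/2)/r}$. For small $r$ there are more than $e^{(B^*+3\eta/4)/r}$ such visits spaced at least $t/r$ apart. By the strong Markov property, the probability that all these attempts fail tends to zero. ∎

## 6 Conclusion

We asked how many markets an EWA trader keeps in regular use. For symmetric steady states of many identical markets, with the long memory limit taken first, the answer is given by (6)–(9). Favourites emerge exactly when $\beta P>4$ and $\kappa_1<\alpha M<\kappa_2$. Their number is of order $1/\alpha$ and decreases with the number of markets on offer. The parameter $\alpha$ thus acts as an inverse capacity for attention, although the learning rule contains no explicit cost or limit of attention.

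Three questions remain open. We have not studied whether the symmetric steady states are stable against collective perturbations that favour some markets; for two markets, fragmented states can be merely metastable [5]. We have also not treated a number of markets that grows together with the memory length. Finally, when markets differ, (6) assigns to each its own level $d^*$. It is natural to conjecture that a trader then keeps the markets for which this index is largest. Our proof does not extend directly to that case, because a single function $g$ cannot in general match the equal action levels of several different score laws.

## Appendix A: Proof of Lemma 3

(a) On $\Omega$, the length $|\xi|$ is at most $S$ plus a constant. Since $S$ has all exponential moments, a step of fixed positive length has infinite cost.

Modify $U$ away from $\Omega$ so that it is $C^1$ with compact support. By dominated convergence,

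$$\mathbb E_A\,e^{[U(A+r\xi)-U(A)]/r}\to e^{\mathcal H(A,\nabla U(A))}\qquad(r\to0),$$

uniformly on $\Omega$.

Given $\gamma>0$, choose finitely many disjoint closed intervals of length at most $\gamma$. We choose them to avoid the exceptional values of $U$ and to cover $[\min_\Omega U,\max_\Omega U]$ up to measure $\gamma$. On the part of $\Omega$ where $U$ lies in one of these intervals, $\mathcal H(A,\nabla U)$ is bounded above by a negative constant. For small $r$, therefore, $e^{U/r}$ is a supermartingale while the chain stays there.

Take $\gamma'$ smaller than all the interval lengths and gaps, and discard the event that some step changes $U$ by more than $\gamma'$. An upward crossing of an interval $[v,v']$ then contains a round with $U\in[v,v+\gamma']$, after which $U$ remains in the interval until it exceeds $v'$. By optional stopping and a union bound over that round, such a crossing has probability at most

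$$(T_r+1)\,e^{-(v'-v-\gamma')/r}.$$

An increase by $u$ must cross, in succession, intervals of total length at least $u-3\gamma$. By the strong Markov property the bounds multiply. Now let $r\to0$, then $\gamma'\to0$, and then $\gamma\to0$.

(b) Fix a point of the set and a control $\mathbf p(t)$ that steers it into $O$ with action less than $u$. By continuous dependence on initial data, the same control works on a closed neighbourhood of that point.

Change the law of round $n$ by the factor

$$\exp\big[\mathbf p(rn)\cdot\xi-\mathcal H(A(n),\mathbf p(rn))\big].$$

Under the new law, $\xi$ has conditional mean $\nabla_{\mathbf p}\mathcal H$ and locally bounded variance. Stop the chain when it leaves a bounded neighbourhood of the controlled path. The martingale parts of the chain, and of $r$ times the logarithm of the likelihood ratio, then have variance at most a constant times $r$.

By the inequalities of Doob and Gronwall, the chain converges in probability to the controlled path, and $r$ times the logarithm of the likelihood ratio converges to its action. Both limits are uniform over the neighbourhood of initial points. Undoing the change of law gives probability at least $e^{-u/r}$ for small $r$. A finite cover of the compact set completes the proof. ∎

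## Appendix B: Proof of Proposition 3

For large $\beta$ we have

$$s_-\le\frac2\beta,\qquad d_-\le h(1/\beta)\le e\beta P,\qquad d_+\ge h(P/2)=e^{\beta P/2}.$$

The trial levels used below therefore lie in $(d_-,d_+)$. Equation (5) can be written as

$$\frac{\mathbb Ee^{p(S-a)}-1}{p}=d\,a\,e^{-\beta a}. \tag{20}$$

Its solution $p_0(a)$ for $d=0$ is continuous on $(0,P]$, negative on $(0,P)$, and independent of $\beta$.

**Lower bound on $d^*$.** Take $d=\beta^n$ with $n\ge2$. Since $h(a)>e^{\beta a}$ for $a<P/2$, we have $a_0(d)\le n\log\beta/\beta$. For $a\le P/2$ and $p>0$,

$$\mathbb Ee^{p(S-a)}\ge\mathbb P(S\ge P)\,e^{pP/2},$$

so $p_d(a)\le C\log\beta$ uniformly in this range. Hence $B_\uparrow(d)\to0$.

On the other hand $a_+(d)\to P$, and (20) gives $p_d(a)\to p_0(a)<0$ for each fixed $a\in(0,P)$. By Fatou's lemma, $\liminf B_\downarrow(d)>0$. Thus $d^*>\beta^n$ for large $\beta$. Since $a_-^*\le2/\beta$, formula (7) gives $\kappa_2\ge e^{-2}\beta^n$, and $n$ was arbitrary.

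**Upper bound on $d^*$.** Take $d=e^{c\beta}$ with $0<c<P/2$. Then $a_-(d)\to0$, $a_0(d)\to c$ and $a_+(d)\to P$. By (20), $p_d(a)\to\infty$ for each $a\in(0,c)$, so $B_\uparrow(d)\to\infty$. Since $p_d\ge p_0$, we also have, for large $\beta$,

$$B_\downarrow(d)\le\int_{c/2}^P|p_0(a)|\,\mathrm da<\infty .$$

Thus $d^*<e^{c\beta}$ for large $\beta$, and $a_+^*\ge a_+(d)\to P$. As $c$ can be arbitrarily small, (7) gives $\kappa_1=e^{-\beta P+o(\beta)}$.

**The truncated condition.** With the second order truncation, the solution of (20) is

$$\tilde p_d(a)=\frac{2\,[\,d\,ae^{-\beta a}-(P-a)\,]}{\mathbb E(S-a)^2}.$$

For $0\le a\le P$, the denominator lies between $\operatorname{Var}S$ and $\mathbb ES^2$. For large $\beta$, the interval $[a_-(d),a_+(d)]$ contains $[2/\beta,3/\beta]$. Therefore

$$\int_{a_-(d)}^{a_+(d)}\tilde p_d(a)\,\mathrm da\ \ge\ \frac{2d}{\beta^2\,\mathbb ES^2}\int_2^3ve^{-v}\,\mathrm dv-\frac{P^2}{\operatorname{Var}S}.$$

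The left-hand side can vanish only if $d=O(\beta^2)$. By (7) the upper threshold is at most the level at which it vanishes, so the truncated condition gives $\kappa_2=O(\beta^2)$. ∎
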